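\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Iu}{\mathcal{I}^{u}}
\newcommand{\Iw}{\mathcal{I}^{\omega}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\wu}{\bar\omega}
\newcommand{\wl}{\underline\omega}
\newcommand{\thr}{\mathrm{thr}}
\newcommand{\ttl}[1]{\textit{(#1).}}
\newcommand{\remend}{\hfill$\bullet$}

\title{A short proof of stability and frequency safety for\\
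double-layered control of linearized power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Zhang and Cort\'es on double-layered transient frequency control. The theorem concerns a connected, linearized power network with positive inertia and damping, whose injections become constant and balanced in finite time. It states that, under a gain condition on the controller's filters, the targeted frequencies reach their safe intervals and never leave them, while every trajectory converges to its open-loop limit. We observe that the deadband of the top layer makes it dissipate energy at a rate at least proportional to the magnitude of its output. As a result, the energy and one additional square satisfy a linear differential inequality. The proof needs neither LaSalle's principle, nor Nagumo's theorem, nor regularity of the optimizer. It also shows that each trajectory converges exponentially.
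\end{abstract}

\section{Introduction}

A power network may return to its nominal frequency after a disturbance and still trip protective relays on the way. A transient frequency controller must therefore confine selected frequencies to safe intervals without spoiling convergence. Zhang and Cort\'es~\cite{ZC} achieve this with two layers: a sampled model predictive controller (MPC) followed by two filters, and a real-time safety feedback. The closed loop is nonlinear and nonsmooth, and it contains both a sample-and-hold and an optimization problem. Our purpose is to show that its guarantees nevertheless follow from differentiating two quadratic functions and checking one sign.

\textit{Literature review:}
The result we prove is \cite[Theorem~4.6]{ZC}, and the proof given there is the only one known to us. It obtains convergence from an energy function and LaSalle's invariance principle. It imports from~\cite{ZC-cdc} the convergence of the open loop and an invariance criterion based on Nagumo's theorem. Existence of solutions is argued through a multiparametric analysis of the MPC problem. The works~\cite{ZC-top,ZC-bi} treat the top layer and a two-layer design for nonlinear swing dynamics, where the injections are constant and stability is local. The recent works~\cite{D,AD} study different, dynamic safety filters.

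The general techniques we use are known. Weitenberg, De~Persis, and Monshizadeh~\cite{WDM} replace LaSalle's principle by a strict Lyapunov function for distributed averaging integral control. One of their cross terms pairs power mismatch with momentum, and the square we add contains a term of this kind. That square can also be read as an observer error, in the spirit of Praly~\cite{P}. Marx, Chitour, and Prieur~\cite{MCP1,MCP2} absorb a saturated damping term into a multiple of the energy, with a multiplier chosen from a bound on the initial state; see also the earlier construction of Liu, Chitour, and Sontag~\cite{LCS}. We use the same device. Checking invariance outside a set, as opposed to on its boundary, is familiar from barrier functions~\cite{MS}. For the top layer, the monotonicity that this requires is recorded in \cite[Theorem~5.3]{ZC-top}.

\textit{Statement of contribution:}
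We prove the theorem under its original hypotheses, namely the linear model with positive inertia and damping, eventually constant and balanced injections, and the gain condition $\epsilon_iT_i<1$. The simplification comes from a term that the original proof discards. The top layer acts only when the frequency is bounded away from zero, so the power it dissipates bounds its own magnitude. The energy balance therefore controls the frequencies and the outputs of both layers. These are exactly the inputs of a stable first-order equation satisfied by the sum of power mismatch and momentum. Combining the two facts gives convergence of the whole state in one step, with no limit sets or uniform continuity arguments. Beyond elementary calculus and linear algebra, we use only the basic existence theorem for differential equations. The same proof covers the distributed controller.

\section{Preliminaries}\label{sec:prelim}

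This section fixes notation and records two standard facts.

\emph{Notation:}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\ones\in\R^n$ for the all-ones vector. A piecewise continuous signal has one-sided limits everywhere and finitely many jumps in each bounded interval.

\emph{Algebraic graph theory:}
Let $D\in\R^{m\times n}$ be the incidence matrix of an arbitrarily oriented connected graph with $n$ nodes and $m$ edges, so that $\ker D=\R\ones$. For a diagonal matrix $Y_b$ with positive diagonal, set $\Sp\triangleq\operatorname{range}(Y_bD)$. Then
\begin{equation}\label{eq:bij}
D^\top:\Sp\to\ones^\perp\quad\text{is a linear bijection.}
\end{equation}
Indeed, both spaces have dimension $n-1$, and $D^\top Y_bD\theta=0$ gives $(D\theta)^\top Y_bD\theta=0$, hence $Y_bD\theta=0$.

\emph{Differential equations:}
On a compact time interval, let $F(t,z)$ be piecewise continuous in $t$ and locally Lipschitz in $z$, uniformly in $t$. Then $\dot z=F(t,z)$ has a unique local solution from each initial state, and this solution extends to the whole interval if it stays bounded \cite[Section~3.1]{K}. Relations involving derivatives below hold except at finitely many times in each bounded interval.

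\section{Problem statement}

We recall the model and the requirements of~\cite{ZC}.

\subsection{Power network model}

The buses $\I=\{1,\dots,n\}$ and the $m$ lines form a connected graph with incidence matrix $D$. The line flows $f\in\R^m$ and frequency deviations $\omega\in\R^n$ obey
\begin{equation}\label{eq:plant}
\dot f=Y_bD\omega,\qquad M\dot\omega=-E\omega-D^\top f+p+\alpha .
\end{equation}
The diagonal matrices $Y_b$, $M$, and $E$ hold the susceptances $b_{ij}$, inertias $M_i$, and damping coefficients $E_i$, all of which are positive. The vector $p$ is the power injection. The control $\alpha$ vanishes outside a set $\Iu\subseteq\I$.

\begin{assumption}\label{ass}\ttl{Eventually constant and balanced injections}
The signal $p$ is piecewise continuous, and there are $\bar t\geq0$ and $p^*\in\ones^\perp$ with $p(t)=p^*$ for all $t\geq\bar t$.
\end{assumption}

By~\eqref{eq:bij}, there is exactly one $f_\infty\in f(0)+\Sp$ with $D^\top f_\infty=p^*$. Since $\dot f\in\Sp$ under any control, the flow error satisfies
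\begin{equation}\label{eq:g}
g\triangleq f-f_\infty\in\Sp,\qquad D^\top g=D^\top f-p^*
\end{equation}
at all times. When the initial flows come from voltage angles, that is, $f(0)\in\Sp$, the vector $f_\infty$ depends only on $p^*$ and the network. We allow any $f(0)$.

\subsection{Control requirements}

Each bus $i$ in a targeted set $\Iw\subseteq\Iu$ has a safe interval $[\wl_i,\wu_i]$. The theorem asserts the following properties.
\begin{enumerate}
\item \emph{Frequency invariance:} For $i\in\Iw$, if $\omega_i(0)\in[\wl_i,\wu_i]$, then $\omega_i(t)\in[\wl_i,\wu_i]$ for all $t\geq0$.
\item \emph{Frequency attractivity:} For $i\in\Iw$ and any $\omega_i(0)$, one has $\omega_i(t)\in[\wl_i,\wu_i]$ for all sufficiently large $t$.
\item \emph{Asymptotic stability:} From every initial state, $(f,\omega)$ converges to $(f_\infty,0)$, which is also the limit of the open-loop system ($\alpha\equiv0$).
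\end{enumerate}

\section{Centralized double-layered controller}

We now describe the controller of~\cite{ZC} and prove its guarantees. The input is
\begin{equation}\label{eq:sum}
\alpha=a+\sigma,
\end{equation}
where $a$ is the output of the bottom layer and $\sigma$ is that of the top layer. They are called $\alpha_{MPC}$ and $\alpha_{DF}$ in~\cite{ZC}.

\subsection{Bottom layer: MPC and filters}\label{sec:bottom}

Let $0=\Delta^0<\Delta^1<\cdots$ be the sampling times, with $\Delta^j\to\infty$. At time $\Delta^j$, the MPC component solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{\hat u,\beta}\quad&\sum_{i\in\Iu}c_i\hat u_i^2+d\beta^2\\
\text{s.t.}\quad&\wl_i-\beta\leq\hat\omega_i(k)\leq\wu_i+\beta,&&i\in\Iw,\ 1\leq k\leq N,\\
&|\hat u_i|\leq\epsilon_i|a_i(\Delta^j)|,&&i\in\Iu,
\end{aligned}
\end{equation}
where $c_i,d,\epsilon_i>0$ and $\hat u_i=0$ for $i\notin\Iu$. Here $\hat\omega(k)$ is the $k$th forward Euler prediction for~\eqref{eq:plant}, computed from the sampled state with a forecast of $p$ and the constant input $\hat u$. It is affine in $\hat u$. (The predicted states are listed as decision variables in~\cite{ZC}; we have eliminated them.)

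The feasible set is closed and convex, and it contains $(0,\beta)$ for large $\beta$. The cost is a positive definite quadratic form, so there is a unique minimizer $(\hat u^*,\beta^*)$. The MPC output is $u(t)=\hat u^*$ on $[\Delta^j,\Delta^{j+1})$. We need nothing else about~\eqref{eq:mpc}.

For $i\in\Iu$, this output passes through a stability filter and a low-pass filter with time constant $T_i>0$:
\begin{equation}\label{eq:filters}
\tilde u_i=\max\bigl\{-\epsilon_i|a_i|,\ \min\{u_i,\epsilon_i|a_i|\}\bigr\},
\qquad
\dot a_i=-\frac{a_i}{T_i}-\omega_i+\tilde u_i .
\end{equation}
For $i\notin\Iu$, $a_i\equiv0$. By its formula, $\tilde u_i$ is Lipschitz in $(a_i,u_i)$ and satisfies $|\tilde u_i|\leq\epsilon_i|a_i|$.

\subsection{Top layer: direct feedback}

For $i\in\Iw$, fix gains $\bar\gamma_i,\underline\gamma_i>0$ and thresholds $\wl_i<\wl_i^\thr<0<\wu_i^\thr<\wu_i$. With $v_i\triangleq E_i\omega_i+(D^\top f)_i-p_i-a_i$, set
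\begin{equation}\label{eq:top}
\sigma_i=
\begin{cases}
\min\Bigl\{0,\ v_i+\dfrac{\bar\gamma_i(\wu_i-\omega_i)}{\omega_i-\wu_i^\thr}\Bigr\},&\omega_i>\wu_i^\thr,\\[2ex]
0,&\wl_i^\thr\leq\omega_i\leq\wu_i^\thr,\\[1ex]
\max\Bigl\{0,\ v_i+\dfrac{\underline\gamma_i(\wl_i-\omega_i)}{\wl_i^\thr-\omega_i}\Bigr\},&\omega_i<\wl_i^\thr .
\end{cases}
\end{equation}
For $i\notin\Iw$, $\sigma_i\equiv0$. We call $[\wl_i^\thr,\wu_i^\thr]$ the deadband. The inequality in the next lemma drives our proof. The Lipschitz claim and its argument are those of \cite[Proposition~5.1]{ZC-top}.

\begin{lemma}\label{lem}\ttl{Dissipation and regularity of the top layer}
For $i\in\Iw$, the output $\sigma_i$ is a locally Lipschitz function of $(\omega_i,v_i)$, and
\begin{equation}\label{eq:dead}
\omega_i\sigma_i\leq-\delta_i|\sigma_i|,\qquad\delta_i\triangleq\min\{\wu_i^\thr,-\wl_i^\thr\}>0 .
\end{equation}
\end{lemma}

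\begin{proof}
If $\sigma_i\neq0$, then $\omega_i$ has the opposite sign and $|\omega_i|>\delta_i$, which gives~\eqref{eq:dead}. Away from the thresholds, $\sigma_i$ is locally a minimum or maximum of smooth functions. As $\omega_i$ approaches the deadband, the first fraction in~\eqref{eq:top} tends to $+\infty$ and the second to $-\infty$. Hence $\sigma_i$ vanishes near every point $(\omega_i,v_i)$ at which $\omega_i$ is a threshold.
\end{proof}

\subsection{Closed-loop analysis}

The following is \cite[Theorem~4.6]{ZC}, with existence of solutions made explicit and the last sentence added.

\begin{theorem}\label{thm}\ttl{Stability and frequency guarantees}
Let Assumption~\ref{ass} hold and let $\epsilon_iT_i<1$ for all $i\in\Iu$. From every initial state, system~\eqref{eq:plant} with controller \eqref{eq:sum}--\eqref{eq:top} has a unique solution on $[0,\infty)$. Requirements (i)--(iii) hold, and $\alpha$, $a$, and $\sigma$ tend to zero. Moreover, along each solution, $(f-f_\infty,\omega,a)$ decays exponentially and $\sigma$ vanishes after a finite time.
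\end{theorem}

\begin{proof}
\emph{Energy balance.} Define
\[
V\triangleq\tfrac12\bigl(g^\top Y_b^{-1}g+\omega^\top M\omega+\|a\|^2\bigr),
\qquad
\rho\triangleq\|\omega\|^2+\|a\|^2+\|\sigma\| ,
\]
where the last norm is not squared. When we differentiate $V$ using \eqref{eq:plant}, \eqref{eq:g}, and~\eqref{eq:filters}, the terms $\pm g^\top D\omega$ and $\pm\omega^\top a$ cancel, leaving
\[
\dot V=-\omega^\top E\omega-\sum_{i\in\Iu}\Bigl(\frac{a_i^2}{T_i}-a_i\tilde u_i\Bigr)+\omega^\top\sigma+\omega^\top(p-p^*).
\]
Let $\delta>0$ be the least of the numbers $E_i$, $1/T_i-\epsilon_i$, and $\delta_i$. From $|\tilde u_i|\leq\epsilon_i|a_i|$, inequality~\eqref{eq:dead}, and $\sum_i|\sigma_i|\geq\|\sigma\|$, we get
\begin{equation}\label{eq:energy}
\dot V\leq-\delta\rho+\omega^\top(p-p^*).
\end{equation}
In particular, $\dot V\leq\|p-p^*\|^2/(4\delta)$, whose integral is finite, so the state is bounded. On each sampling interval, $u$ is constant and the vector field is locally Lipschitz in $(f,\omega,a,p)$. Solving one interval after another gives a unique solution on $[0,\infty)$.

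\emph{Requirement (iii).} Let $t\geq\bar t$, so that $\dot V\leq-\delta\rho$. Consider the sum of power mismatch and momentum,
\[
y\triangleq D^\top g+M\omega .
\]
With $B\triangleq D^\top Y_bD+M-E$, the dynamics~\eqref{eq:plant} give
\[
\dot y=-y+B\omega+a+\sigma .
\]
The state is bounded, say $\|y\|\leq R$. Using $2y^\top x\leq\|y\|^2+\|x\|^2$ with $x=B\omega+a$,
\begin{equation}\label{eq:y}
\frac{d}{dt}\|y\|^2\leq-\|y\|^2+\|B\omega+a\|^2+2\|y\|\,\|\sigma\|\leq-\|y\|^2+K\rho,
\end{equation}
where $K\triangleq\max\{1+\|B\|^2,2R\}$. Hence, with $\kappa\triangleq(K+1)/\delta$, the function $W\triangleq\|y\|^2+\kappa V$ satisfies
\[
\dot W\leq-\|y\|^2-\rho\leq-\|(y,\omega,a)\|^2 .
\]
Since $g\in\Sp$ and $D^\top g=y-M\omega$, the bijection~\eqref{eq:bij} expresses $g$ linearly in $(y,\omega)$. So $W$ is a quadratic form in $(y,\omega,a)$, and $\lambda W\leq\|(y,\omega,a)\|^2$ for some $\lambda>0$. Thus $\dot W\leq-\lambda W$, and
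\[
\kappa V(t)\leq W(t)\leq W(\bar t)\,e^{-\lambda(t-\bar t)} .
\]
Therefore $(g,\omega,a)\to0$ exponentially. The equilibrium is also Lyapunov stable from time $\bar t$ on, because $V$ does not increase. The open loop is the special case $\Iu=\emptyset$, and $f_\infty$ does not depend on the control, so the two limits agree.

\emph{Requirement (i).} For $i\in\Iw$ we have $M_i\dot\omega_i=\sigma_i-v_i$. Whenever $\omega_i>\wu_i$, formula~\eqref{eq:top} gives
\[
M_i\dot\omega_i\leq\frac{\bar\gamma_i(\wu_i-\omega_i)}{\omega_i-\wu_i^\thr}<0 .
\]
Suppose $\omega_i(0)\leq\wu_i<\omega_i(t_1)$, and let $t_0$ be the last time before $t_1$ at which $\omega_i=\wu_i$. Then $\omega_i$ decreases on $[t_0,t_1]$, a contradiction. Likewise, $\dot\omega_i>0$ whenever $\omega_i<\wl_i$, so the lower bound is also preserved.

\emph{Requirement (ii) and the inputs.} Since $\omega\to0$, each targeted frequency eventually stays in its deadband, which lies inside its safe interval. From then on $\sigma=0$, and so $\alpha=a\to0$.
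\end{proof}

The proof is complete; the next two remarks are not needed for it.

\begin{remark}\ttl{Comparison with the original proof}
The proof in~\cite{ZC} keeps only $\omega^\top\sigma\leq0$ from the top layer and then appeals to LaSalle's principle. That step needs a further argument: even for constant $p$, the held value $u$ prevents $(f,\omega,a)$ from obeying an autonomous differential equation. One could turn to an invariance principle for sampled systems, or apply Barbalat's lemma first to $(\omega,a)$ and then, after the top layer has switched off, to $\dot\omega$. Keeping~\eqref{eq:dead} replaces these steps by the estimate~\eqref{eq:y}, which holds for every value of $u$ and gives a rate. We also do without Nagumo's theorem, a separate result on the open loop, and the piecewise affine description of the optimizer in \cite[Lemma~4.2]{ZC}. The energy $V$ is that of~\cite{ZC}, except for the weight $Y_b^{-1}$, which is needed to cancel $g^\top D\omega$.\remend
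\end{remark}

\begin{remark}\ttl{Dependence on the initial state}
The constants in our exponential estimate depend on the size of the state through $R$. Some such dependence is unavoidable. Let $p\equiv p^*$ and suppose that both ends of a line $(i,j)$ are targeted. Choose $g^0\in\Sp$ with $g^0_{ij}=1$, and start from $(g,\omega,a)=(sg^0,0,0)$ with $s>0$. By~(i), $|\dot g_{ij}|=b_{ij}|\omega_i-\omega_j|\leq\ell$ for some $\ell$ independent of $s$, so $g_{ij}(t)\geq s-\ell t$. A bound $\|g(t)\|\leq Cs\,e^{-\mu t}$, with $C,\mu>0$ independent of $s$, would give $1\leq Ce^{-\mu t}$ for every $t$ upon dividing by $s$ and letting $s\to\infty$. This is false for large $t$.\remend
\end{remark}

\section{Decentralization through network division}

The distributed controller of~\cite{ZC} changes only the way $u$ is computed. Each controlled bus belongs to exactly one of finitely many regions. Each region has its own increasing sequence of sampling times, starting at $0$ and tending to infinity. At those times it solves~\eqref{eq:mpc} for its own subnetwork, treating the sampled flows across its boundary as constant injections.

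\begin{proposition}\ttl{Guarantees for the distributed controller}
Let Assumption~\ref{ass} hold and let $\epsilon_iT_i<1$ for all $i\in\Iu$. The conclusions of Theorem~\ref{thm} remain true if $u$ is produced by the regional MPC components, or is any piecewise continuous signal.
\end{proposition}

\begin{proof}
The estimates involve $u$ only through $|\tilde u_i|\leq\epsilon_i|a_i|$, which~\eqref{eq:filters} always enforces. For a given piecewise continuous $u$, the existence theorem of Section~\ref{sec:prelim} applies directly. In the regional scheme, each problem has a unique minimizer by the argument of Section~\ref{sec:bottom}. The signal $u$ is constant between consecutive points of the merged sampling sequence, so the solution is built interval by interval as before.
\end{proof}

\section{Conclusions}

We have given an elementary proof of the stability and frequency guarantees of the Zhang--Cort\'es controller under their original hypotheses. The deadband lets the energy balance bound the top-layer output, and one added square then yields exponential convergence of each trajectory. Safety follows from the sign of the frequency derivative outside the safe interval. The argument uses linear flows and positive inertia and damping at every bus. We have not treated nonlinear flows or buses without inertia.

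\end{document}
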